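# Minimax Optimality of Insensitive Load Balancing among Finite-State Dispatchers under Session Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Insensitive load balancing sends each job to a uniformly chosen free buffer place in a set of processor sharing servers. Its blocking probability depends on the traffic only through the load, even when jobs come from Poisson sessions with think times. Jonckheere and Prabhu determined the asymptotics of this probability. Sensitive policies can block less under Poisson arrivals with exponential sizes, and we ask whether any of this gain can be guaranteed for session traffic.

We show that none can, for dispatchers that have finitely many communicating states and see neither job sizes nor session identities. Sessions have finitely many exponential phases and carry on after a rejection. Server speeds and finite buffer sizes are arbitrary. Suppose such a dispatcher beats the insensitive formula at one load under Poisson arrivals with exponential sizes. Then at every load there is a session traffic, depending on the dispatcher, under which it loses nearly all jobs and nearly all work. The insensitive policy is therefore exactly minimax in this class. For $n$ identical servers with buffers of size $\theta$, the critical order $n^{-\theta/(\theta+1)}$ and its constant cannot be improved as guarantees over session traffic.

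## 1 Introduction

Server farms are usually dimensioned from an estimate of their load, with little knowledge of the finer structure of the traffic. A blocking formula is then useful to the extent that it survives errors in the traffic model. Two lines of research address this concern.

The first starts from Erlang's formula, which is robust in two ways:

1. It holds for every distribution of call durations.
2. It does not require Poisson call arrivals. It is enough that *sessions* arrive as a Poisson process, each being a finite sequence of calls and idle periods [1].

Such properties come from partial balance [3, 10]. Bonald, Jonckheere and Proutière [2] found the best balanced routing policy for processor sharing servers with finite buffers. Jonckheere and Prabhu [9] described its blocking phases when the number of servers grows, and derived a staffing rule. Token implementations and heterogeneous servers are studied in [4, 5].

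The second line studies sensitive policies such as join-the-shortest-queue (JSQ). With Poisson job arrivals, JSQ appears nearly insensitive in simulations [7, 8]. For FIFO servers, asymptotic zero waiting has been proved for Coxian sizes [13]. The cost of restricting admission control to balanced policies is examined in [6].

Balance is known to be necessary for insensitivity in processor sharing networks [3]. This says that an unbalanced system depends on traffic details, but not by how much. It leaves open the possibility that some sensitive policy beats the insensitive one under every traffic.

### Contributions

We rule out this possibility for session traffic and finite-state dispatchers. Such a dispatcher may use all queue lengths, randomization, a finite memory and exponential timers. If it improves on the insensitive formula at a single load for Poisson arrivals and exponential sizes, then its worst-case blocking probability is one at every load (Theorem 1). The insensitive formula is thus the exact value of the minimax problem (Theorem 2).

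The proof rests on a symmetry that we call reciprocity, after Onsager [15]: independent users delay one another equally, order by order in their activity. Reciprocity forces the blocking probability to be at least the insensitive one. If it fails, one user can steer the timing of others without being steered in return. Independent sessions can then be made to synchronize and submit their jobs together.

The closest phenomenon we know of is the synchronization found by Rybko, Shlosman and Vladimirov [17] in a particular closed priority network, at high load and in a mean-field limit. Here the servers are fixed, the load is arbitrary, and the loss occurs in the stationary regime. Our tools include light-traffic expansions [16], a cumulant argument in the style of Marcinkiewicz [14], the phase description of weakly coupled oscillators [11], and stochastic averaging [12].

## 2 Review of the insensitive policy

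*Notation.* We write $e_i$ for the unit vectors, $|x|=\sum_i x_i$, $\binom{|x|}{x}$ for the multinomial coefficient, and $[K]=\{1,\dots,K\}$. Distributions are row vectors and $\mathbf 1$ is the column vector of ones.

There are $n$ processor sharing servers. Server $i$ has speed $\mu_i>0$ and holds at most $\theta_i\ge1$ jobs. When the queue lengths are $x\ne\theta$, the insensitive policy routes a job to server $i$ with probability
$$a_i(x)=\frac{\theta_i-x_i}{|\theta-x|}=\frac{\Lambda(x+e_i)}{\Lambda(x)},\qquad \Lambda(x)=\binom{|\theta-x|}{\theta-x}.$$
It rejects the job when $x=\theta$. At load $\lambda$ the stationary distribution is proportional to $\Lambda(x)\prod_i(\lambda/\mu_i)^{x_i}$. The blocking probability $B^*(\lambda)$ is therefore given by
$$\frac1{B^*(\lambda)}=\sum_{j=0}^{|\theta|}\frac{w_j}{\lambda^{j}},\qquad w_j=\sum_{0\le y\le\theta,\ |y|=j}\binom jy\prod_i\mu_i^{y_i}.\tag{1}$$

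For identical unit-speed servers with common buffer size $\theta$, it is shown in [9] that, as $n\to\infty$,
$$-\frac1n\log B^*(n\rho)\to\max_{t\ge0}\Big(\log\sum_{k=0}^\theta\frac{t^k}{k!}-\rho t\Big)\qquad(\rho<1),\tag{2}$$
$$n^{\theta/(\theta+1)}B^*\big(n+an^{1/(\theta+1)}\big)\to\Big(\int_0^\infty e^{au-u^{\theta+1}/(\theta+1)!}\,du\Big)^{-1}.\tag{3}$$

## 3 Model and preliminary results

**Traffic.** A *session traffic* has a finite set of phases. Sessions arrive as a Poisson process and visit phases according to independent copies of a transient Markov chain.

- In a *think phase*, the session waits for an exponential time.
- In a *job phase*, it submits a job of exponential size and waits for its completion. If the job is rejected, it moves on at once, as if the job had been completed.

Let $\gamma_c$ be the rate of visits to phase $c$, and let $\rho_c$ be $\gamma_c$ times the mean size or think time of that phase. The *load* $\lambda$ is the sum of the $\rho_c$ over job phases. It does not depend on the dispatcher. *Elementary traffic* has one job of mean size one per session, so it is the usual Poisson stream of exponential jobs.

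**Dispatchers.** A *finite-state dispatcher* has a finite set $\Omega$ of states, and each state $\omega$ determines the queue lengths $x(\omega)$.

- At an arrival, the state moves according to a stochastic matrix $A+R$. Transitions in $A$ add a job to a server with room. Transitions in $R$ reject the job and preserve $x$.
- At a departure from server $i$, the state moves randomly, with a law depending only on $\omega$ and $i$, to a state with queue lengths $x-e_i$.
- The state may also jump at fixed rates without changing $x$.

We require all states to communicate under elementary traffic. We also assume $A\neq0$, since otherwise our theorems are trivial. Under elementary traffic, $Q$ denotes the generator and $\pi$ its stationary law. The blocking probability at load $\lambda$ is $B(\lambda)=\pi R\mathbf 1$.

Put $\Theta=\max_i\theta_i/\mu_i$. A job stays at most $\Theta$ times its size. The number of sessions present is hence dominated by an $M/G/\infty$ queue that does not depend on the dispatcher. This gives the tightness and uniform integrability used below.

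If the traffic contains an elementary stream, the stationary law is unique. All traffics that we construct have this property, and suprema over traffics may be restricted to those that do.

The following fact is standard [1, 10].

**Proposition 1.** *Under the insensitive policy and any session traffic of load $\lambda$, the jobs of every phase are rejected with probability $B^*(\lambda)$.*

*Proof.* Let the state $s$ record the number $z_c$ of sessions in think phase $c$ and the number $x_{ic}$ of phase-$c$ jobs at server $i$. Set
$$\Pi(s)=\Lambda(x)\prod_i\Big(x_i!\prod_{c\ \rm job}\frac{(\rho_c/\mu_i)^{x_{ic}}}{x_{ic}!}\Big)\prod_{c\ \rm think}\frac{\rho_c^{z_c}}{z_c!}.$$
The flow of phase-$c$ completions that leave the other sessions in state $s$ is $\gamma_c\Pi(s)$ for a think phase. It is $\gamma_ca_i(x)\Pi(s)$ for a job at server $i$. Since rejected jobs move on at once, the traffic equations show that the flow of attempts to enter $c$ and find $s$ is $\gamma_c\Pi(s)$. So $\Pi$ satisfies partial balance, and every phase sees $\Pi$ on arrival. Its marginal in $x$ is the distribution of Section 2. ∎

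## 4 Worst-case blocking

**Theorem 1.** *Let a finite-state dispatcher satisfy $B(\lambda_0)<B^*(\lambda_0)$ for some $\lambda_0>0$. For every $\lambda>0$ and $\eta>0$, there is a session traffic of load $\lambda$ under which it rejects a fraction greater than $1-\eta$ of the jobs and of the offered work.*

The proof occupies Sections 5 and 6.

**Theorem 2.** *For all speeds, all finite buffer sizes and every $\lambda>0$,*
$$\min_{\text{finite-state dispatchers}}\ \ \sup_{\text{session traffics of load }\lambda}\ (\text{fraction of jobs rejected})=B^*(\lambda).$$
*The insensitive policy attains the minimum. The same holds for the fraction of work rejected.*

*Proof.* Proposition 1 gives the upper bound. If $B(\lambda)\ge B^*(\lambda)$, elementary traffic gives the lower bound. Otherwise the supremum is one by Theorem 1. ∎

### 4.1 Performance consequences

**Corollary 1.** *For identical unit-speed servers, the best blocking probability that a finite-state dispatcher can guarantee over session traffic satisfies (2) and (3). The number of states may grow arbitrarily with $n$.*

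**Corollary 2.** *For $n\ge2$ identical servers with buffers of size $\theta\ge2$, JSQ with random tie-breaking has worst-case blocking probability one over session traffic, at every load.*

*Proof.* Take unit speeds and let $\lambda\to0$. To leading order the full state is reached by arrivals alone, so
$$B(\lambda)\sim\frac{\lambda^{n\theta}}{\prod_{j=1}^{n\theta}\min(j,n)},\qquad B^*(\lambda)\sim\frac{\lambda^{n\theta}}{\prod_{j=1}^{n\theta}(j/\lceil j/n\rceil)}.$$
We have $j/\lceil j/n\rceil\le\min(j,n)$, strictly for $j=n+1$. Theorem 1 applies. ∎

## 5 Reciprocity and the blocking probability

The *base system* is the dispatcher fed by elementary traffic of load $\beta>0$. A *burst* is a session of some fixed law, added to the base system. A *source* alternates between idle periods and bursts.

Add $K$ sources, source $j$ starting bursts of its own type at rate $r_j$ while idle. Let $p_j$ be the stationary probability that source $j$ is in a burst. The chain is finite and has a single closed class, also at $r=0$. So $p_j$ is rational in the rates and analytic at $r=0$. Let $J_j$ be its Taylor coefficient of $r_1\cdots r_K$.

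We call the dispatcher *reciprocal at $\beta$* if $J_1=\dots=J_K$ for every $K\ge2$ and every choice of bursts.

**Proposition 2.** *If a finite-state dispatcher is reciprocal at $\lambda$, then $B(\lambda)\ge B^*(\lambda)$.*

### 5.1 Exit densities

Insert bursts $1,\dots,K$ once each into the stationary base system, at times $t_1,\dots,t_K$. Integrate the joint law of their end times over $t\in\mathbb R^K$. Call the resulting density $f$, and write $f_S$ for the density of a subfamily $S$. These densities are invariant under common translations, and $f\equiv1$ for a single burst. Define the cumulant densities $f^c_S$ by
$$f_S=\sum_{\mathcal P\text{ partition of }S}\ \prod_{S'\in\mathcal P}f^c_{S'}.$$

For $\zeta\in\mathbb C^K$, put $\zeta(S)=\sum_{j\in S}\zeta_j$ and $Z=\zeta([K])$. A rational function of $\zeta$ is *regular* if $Z$ does not divide its denominator. If $ZF$ is regular, $\operatorname{Res}F$ denotes the restriction of $ZF$ to the hyperplane $Z=0$.

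**Lemma 1.** *Let $K\ge2$. The function $L(\zeta)=\int_{u\le0}e^{\zeta\cdot u}f(u)\,du$ is rational and $ZL$ is regular. If $\operatorname{Res}L=0$, then $f^c_{[K]}=0$.*

*Proof.* Fix the order of the end times. Between two of them, consider the weights of the system states, integrated over the start times of the bursts begun so far. They obey a finite linear differential equation, block triangular according to which of the remaining bursts have begun. The block in which none has begun evolves by $Q$ and has no inflow. The other diagonal blocks are stable, since no burst is allowed to end.

Thus $f$ exists and is an exponential polynomial in the gaps between end times. When one gap tends to infinity, only the mass of the first block survives it. So $f$ tends to the product of the densities of the earlier and the later bursts.

The same holds for every subfamily. Hence $f^c_{[K]}$ tends to zero when any one gap grows. Being an exponential polynomial, it decays exponentially in all the gaps.

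Expand $L$ over partitions. A partition with several blocks contributes a product of rational functions of proper subsets of the variables, which is regular. The remaining term is
$$\frac1Z\int_{\mathbb R^K/\mathbb R\mathbf 1}f^c_{[K]}(u)\exp\Big(-\sum_j\zeta_j(\max_lu_l-u_j)\Big)du .$$
The integral is analytic near imaginary $\zeta$. For imaginary $\zeta$ with $Z=0$, it is the Fourier transform of $f^c_{[K]}$. ∎

### 5.2 Reciprocity forces uniform exits

We now use bursts in three stages: an arbitrary *opening* burst, a *pause* of exponential rate $\zeta_j$, and a *closing* burst. The closings will convert any correlation created by the openings into unequal mean delays.

Sort the states into blocks $b$ according to the stage of each source. At $r=0$ the generator is block triangular. Its diagonal blocks are $Q_b-\zeta(S_b)I$, where $S_b$ is the set of pausing sources and $Q_b$ does not depend on $\zeta$. Exactly one block has $S_b=[K]$, and there $Q_b=Q$. Let
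$$P(\zeta)=\prod_{b:\ \emptyset\ne S_b\ne[K]}\det\big(\zeta(S_b)I-Q_b\big).$$

For a state $\omega$ of the all-pause block, define $g(\omega)$ as a sum over the transitions leaving the block. Each contributes its rate times the expected remaining duration of burst $K$ minus that of burst $1$. Then $Pg$ is a polynomial vector, and $g$ does not depend on the openings.

Start with all sources pausing and the base system in law $\pi$. The expected end time of burst $K$ minus that of burst $1$ is
$$G(\zeta)=\pi(ZI-Q)^{-1}g=\pi g/Z.$$

**Lemma 2.** *With $L$ computed from the openings, $\operatorname{Res}(J_K-J_1)=\operatorname{Res}L\cdot\operatorname{Res}G$.*

*Proof.* Write the generator as $Q^\circ+\sum_jr_jV_j$. Let $y_S$ be the coefficient of $\prod_{j\in S}r_j$ in the stationary vector. For $S\ne\emptyset$,
$$y_SQ^\circ+\sum_{j\in S}y_{S\setminus j}V_j=0,\qquad y_S\mathbf 1=0.$$
Sources outside $S$ are idle on the support of $y_S$.

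Solve these equations block by block. A factor $Z$ can enter a denominator only through the all-pause component $y^*$ of $y_{[K]}$. This component is $y^*=\nu(ZI-Q)^{-1}$, where the inflow $\nu$ is regular. Hence $\operatorname{Res}y^*=(\nu\mathbf 1)\pi$.

The mass $y^*\mathbf 1=\nu\mathbf 1/Z$ is the leading coefficient of the probability that all sources are pausing, which is $L$. Finally, $J_K-J_1$ equals $y^*g$ plus a regular function. Its residue is therefore $(\nu\mathbf 1)(\pi g)$. ∎

**Lemma 3.** *For every sufficiently large $K$, the closings can be chosen so that $\operatorname{Res}G\ne0$.*

*Proof.* For $j<K$, let the closing be a train of jobs of mean size $T^{-2}$, each followed by another with probability $q<1$. Let closing $K$ be one job of mean size $T^{-1}$.

The arrival of a train changes the dispatcher's state instantly according to
$$U_q=(I-qR)^{-1}\big(A+(1-q)R\big).$$
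This stochastic matrix is rational in $q$, so it has a limit $U$ as $q\uparrow1$. The matrix $U$ is block triangular in $x$. Its diagonal part is the Abel limit of the powers of $R$, which is a projection. Its eigenvalues are therefore in $\{0,1\}$.

Let $A_i(\omega)$ be the probability of routing to server $i$ in state $\omega$, and define
$$\sigma_{\omega_0}(\omega)=\sum_iA_i(\omega)\frac{x_i(\omega_0)+1}{\mu_i},\qquad \langle M\rangle=\sum_{\omega_0}\pi(\omega_0)\,(M\sigma_{\omega_0})(\omega_0).$$

For large $j$, the sequence $b_j=\langle(I-U)^j\rangle$ is a polynomial in $j$. We claim that this polynomial is not zero. Otherwise $\langle U^j\rangle=\sum_l\binom jl(-1)^lb_l$ would be a polynomial for all $j\ge0$. A step of $U$ adds a job with probability at least $A\mathbf 1$, so $\sum_jU^jA\mathbf 1\le|\theta|\mathbf 1$ and $\langle U^j\rangle\to0$. This would force $\langle I\rangle=0$, contrary to $A\ne0$. Hence $b_{K-1}\ne0$ for all large $K$.

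Fix such a $K$, take pause rates $T^3\zeta_j$ with $\zeta>0$, and let $T\to\infty$. With probability tending to one, all pauses end before any job completes. The trains then leave, and the last job is served alongside the jobs initially present. Letting next $q\uparrow1$, we obtain
$$T\,G(T^3\zeta)\longrightarrow\int_0^\infty\zeta_Ke^{-\zeta_Kt}\Big\langle\prod_{j<K}\big(U+e^{-\zeta_jt}(I-U)\big)\Big\rangle dt.\tag{4}$$
The right side is $\zeta_Kb_{K-1}/Z$ plus a regular function, so it is not regular.

Suppose that $\operatorname{Res}G=0$ for all $T$ and $q$. Then $PG$ is a polynomial whose degree is bounded independently of $T$ and $q$. After division by a power of $T$, the polynomial $P(T^3\zeta)$ converges to a fixed product $P_\infty$ of proper subsums $\zeta(S)$. Pointwise limits of polynomials of bounded degree are polynomials. So $P_\infty$ times the right side of (4) is a polynomial, a contradiction. ∎

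**Lemma 4.** *If the dispatcher is reciprocal at $\beta$, then $f\equiv1$ almost everywhere for every family of bursts.*

*Proof.* By Lemmas 1–3, all cumulant densities of sufficiently high order vanish. Fix finitely many burst types $a$ and bounded, compactly supported functions $\phi_a$. Put
$$M_K=\sum_{a_1,\dots,a_K}\int\prod_j\phi_{a_j}(u_j)\,f(u)\,du,$$
where $f$ is the density for the types $a_1,\dots,a_K$. Define $M_K^c$ in the same way from $f^c$. Then
$$\sum_{K\ge0}\frac{M_Kz^K}{K!}=\exp\Big(\sum_{K\ge1}\frac{M^c_Kz^K}{K!}\Big),$$
and the exponent is a polynomial.

The burst durations are bounded by independent variables of finite mean that do not depend on the start times. This gives $|M_K|\le C^K$ for some $C$. The left side is thus entire of exponential type, so the polynomial has degree at most one. By polarization, all cumulant densities of order at least two vanish. ∎

### 5.3 Proof of Proposition 2

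Take $\beta=\lambda$. Let $\Delta$ be the matrix of departure rates of the base system, and put
$$\Gamma=R+\Delta/\lambda,\qquad W=\Gamma-I.$$
An *exit* is a departure or a rejection, so $\lambda\Gamma$ is the matrix of exit rates.

By Mecke's formula, the exit density of $m$ inserted elementary jobs is $\lambda^{-m}$ times the $m$-th factorial moment density of the exits of the base system. Lemma 4 and continuity give
$$\pi\Gamma e^{Qt_1}\Gamma\cdots e^{Qt_{m-1}}\Gamma\mathbf 1=1\qquad\text{for all }t_j\ge0.\tag{5}$$
For $z_1\ge\dots\ge z_m\ge0$, set
$$h(z_1,\dots,z_m)=\pi\Gamma e^{Q(z_1-z_2)}\Gamma\cdots\Gamma e^{Qz_m}R\mathbf 1,$$
and extend $h$ symmetrically, with $h(\emptyset)=B(\lambda)$. This is the probability of rejecting a job at time $0$, given exits at the times $-z_j$. It lies in $[0,1]$ by (5).

*Step 1: a returning user.* Consider a burst made of an elementary job, a think time of rate $\zeta$, and a second job of mean size $1/\delta$. Insert it together with $m$ elementary jobs. By Lemma 4, the density that it ends at $0$ and the others end at $-z_1,\dots,-z_m$ equals one. This density has three parts.

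- The second job is rejected. This contributes $\int_0^\infty\zeta e^{-\zeta z}h(z_1,\dots,z_m,z)\,dz$.
- It is accepted after time $-z_1$. This contributes $O(\delta)$.
- It is accepted before time $-z_1$. This contributes $\int_0^\infty\zeta e^{-\zeta z}\pi\Gamma e^{Qz}k_\delta\,dz$.

Here $k_\delta(\omega)$ is the density of acceptance and of the prescribed exits when the second job finds state $\omega$, integrated over its arrival time. It does not depend on $\zeta$. It is bounded as $\delta\to0$, because the other exits have bounded rates, while this job completes at rate $O(\delta)$ and survives a time $t$ with probability at most $e^{-\delta t/\Theta}$.

Let $k$ be a limit point of $k_\delta$. Uniqueness of Laplace transforms gives $h(z_1,\dots,z_m,z)=1-\pi\Gamma e^{Qz}k$. Subtracting the limit as $z\to\infty$,
$$h(z_1,\dots,z_m,z)-h(z_1,\dots,z_m)=-\pi We^{Qz}k.\tag{6}$$

*Step 2: simultaneous exits do not change the blocking probability.* The functions $z\mapsto\pi We^{Qz}k$, with $k\in\mathbb R^\Omega$, form a finite-dimensional space $\mathcal E$. Since $\pi W\mathbf 1=0$, they are all $O(e^{-cz})$ for one $c>0$.

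By (6), the function
$$H(z_1,\dots,z_m)=\sum_{S\subset[m]}(-1)^{m-|S|}h(z_S)$$
belongs to $\mathcal E$ in each variable, hence to $\mathcal E^{\otimes m}$. Therefore
$$\pi W^me^{Qz}R\mathbf 1=H(z,\dots,z)=O(e^{-mcz}).$$
The exponents on the left are eigenvalues of $Q$. So the left side vanishes identically when $m$ is large. It follows that $\pi\Gamma^mR\mathbf 1=\pi(I+W)^mR\mathbf 1$ is a polynomial in $m$. It is bounded, hence constant:
$$\pi\Gamma^mR\mathbf 1=B(\lambda)\qquad\text{for all }m\ge0.\tag{7}$$

*Step 3: the last rejection.* Counting sequences of departures gives $\Delta^j\mathbf 1\le w_j\mathbf 1$, and $\Delta^j=0$ for $j>|\theta|$. Take $m>|\theta|$ and expand $\Gamma^m$ according to its last factor $R$. By (5), (7) and (1),
$$1=\pi\Gamma^m\mathbf 1=\sum_{j=0}^{|\theta|}\pi\Gamma^{m-1-j}R\,(\Delta/\lambda)^j\mathbf 1\le B(\lambda)\sum_{j=0}^{|\theta|}\frac{w_j}{\lambda^j}=\frac{B(\lambda)}{B^*(\lambda)}.\qquad∎$$

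## 6 Synchronization and loss of throughput

We now allow finitely many burst types. The *background* consists of an elementary stream and Poisson streams of bursts. On top of it there are $m$ sources, and source $i$ starts bursts of type $a$ at rate $r_{ia}$ while idle. Put $\tau_i=1/(1-p_i)$. This is the real time that source $i$ needs per unit of idle time.

**Lemma 5.** *Suppose that reciprocity fails at some $\beta$. There are burst types and a background of arbitrarily small load such that, for every $m$,*
$$\tau_i=1+\ell^\top r_i+r_i^\top Cr_i+\sum_{j\ne i}r_i^\top Dr_j+\text{remainder}.\tag{8}$$
*The remainder vanishes at $r=0$ and has gradient $O(\|r\|^2)$. The coefficients $\ell,C,D$ do not depend on $m$. Moreover, there are vectors $u,v$ with*
$$u^\top Dv=1,\qquad v^\top Du=0.\tag{9}$$

*Proof.* Choose types $1,\dots,K$ with $J_1\ne J_2$. By rationality, this inequality holds for all but finitely many $\beta$. Add a type $0$ consisting of one elementary job. Put types $3,\dots,K$ in the background, with small rates $\nu_3,\dots,\nu_K$.

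By Lemma 6 in Appendix B, $\tau_i$ is analytic in $(\nu,r)$. Expansion (8) follows because the sources are interchangeable, $\tau_i=1$ when $r_i=0$, and a source with $r_j=0$ can be deleted.

The same lemma shows that the coefficient of $\nu_3\cdots\nu_K$ in $D_{12}-D_{21}$ is $J_1-J_2$. It also shows that at $\nu=0$, the entry $D_{00}$ is the derivative in $\beta$ of $\mathbb E|x|/\beta$, the mean time in the system per offered job. This rational function is positive and tends to zero at infinity, so it is not constant.

We can therefore choose $\beta$ and $\nu$ arbitrarily small with $D\ne D^\top$ and $D_{00}\ne0$. A generic $v$ then has $v^\top Dv\ne0$ and $Dv\ne D^\top v$. The vectors $Dv$ and $D^\top v$ are distinct and have the same nonzero inner product with $v$. They are thus linearly independent, and (9) has a solution $u$. ∎

By (9), a source modulated in direction $v$ shifts the timing of a source modulated in direction $u$, with no reaction at the same order. Appendix A uses this to prove the following.

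**Proposition 3.** *Suppose that reciprocity fails at some $\beta$. For every $\eta>0$ there is a session traffic of load less than $\eta$, containing an elementary stream, of which a fraction less than $\eta$ of the jobs is accepted.*

*Proof of Theorem 1.* By Proposition 2, reciprocity fails at $\lambda_0$. Take the traffic of Proposition 3 with $\eta<\lambda$, and let $\gamma$ be its total job rate. Replace each job independently, with probability $q$, by a *long job* of mean size $S$. Choose $q$ so that the load is exactly $\lambda$. Then $q\gamma S\le\lambda$, and the other jobs carry load less than $\eta$.

Let $S\to\infty$ along a subsequence on which the stationary laws converge. Pass to the limit in the balance equations. Conditionally on the long jobs present, the rest of the system is stationary for the original traffic with those jobs made permanent. In every such regime, jobs are submitted at rate $\gamma$. When there is no long job, the accepted fraction is less than $\eta$.

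Let $P_j$ be the limiting probability of $j$ long jobs. Each long job completes at rate at least $1/(\Theta S)$. Balancing the flows between levels $j-1$ and $j$ gives
$$P_1\le\eta\,\Theta\lambda P_0,\qquad jP_j\le\Theta\lambda P_{j-1}\quad(j\ge2).$$
Hence $1-P_0\le\eta e^{\Theta\lambda}$, and the limiting fraction of accepted jobs is at most $\eta(1+e^{\Theta\lambda})$.

The replacement is independent of the state that a job finds, so the same fraction of long jobs is accepted. The limiting fraction of accepted work is then at most $\eta(1+e^{\Theta\lambda})+\eta/\lambda$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 7 Engineering insights and future work

### Performance planning

Suppose a planner knows only the load and that sessions start as a Poisson process. The staffing rule $\lambda+a\lambda^{1/(\theta+1)}$ of [9] remains valid, by Proposition 1. By Theorem 2, no finite-state dispatcher can guarantee a blocking target with fewer identical servers than the insensitive policy needs. Any saving must rest on further assumptions about the traffic.

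The traffic of Theorem 1 is tailored to the dispatcher and uses very long sessions with widely separated time scales. The result limits what can be guaranteed. It does not predict that ordinary workloads behave in this way, and it does not concern Poisson job arrivals with independent sizes.

### Future research directions

- How fast does the worst-case blocking of JSQ approach one as the mean number of jobs per session grows?
- What is the minimax value for dispatchers with unbounded memory, which could learn the traffic?
- Does the result extend to jobs that can use only some of the servers?

## A Proof of Proposition 3

Take the background of Lemma 5, with load less than $\eta/2$. We add long sessions of two kinds, *leaders* and *followers*. Each is a source with a position that rotates on a circle. Followers drift until a leader captures them, and they send many small jobs once per turn.

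### A.1 Construction

Fix smooth functions $\varphi$ and $\chi$ supported in $[-1,1]$, with
$$\int\varphi=0,\qquad\int\varphi^2=4,\qquad0\le\chi\le1,\qquad\int\chi=1.$$
Let $F(d)=\int\varphi(\psi)\varphi(\psi+d)\,d\psi$. Then $|F|\le4$, and $F(d)=0$ for $|d|\ge2$. Choose $0<\kappa\le1/24$ such that $F\ge3$ on $[-12\kappa,12\kappa]$, and put $\alpha=\kappa/(8\Theta)$.

The other parameters will be fixed in the order
$$M_1,\ M_2,\ T_0,\ T_1,\ T_2,\ \bar m,\ \varepsilon,\ s_0,\ k.$$
Here $\varepsilon$ and $s_0$ are small and the others are large. Once $\bar m$ is fixed, shrink $u$ and enlarge $v$ so that (9) still holds and $4\bar m|u^\top Du|\le1/8$. Then choose a vector $b$ such that $b+u\varphi$ and $b+v\varphi$ are nonnegative.

Let $N=\lfloor\kappa/\varepsilon^2\rfloor$, and take a circle of length $P=40\cdot2^N$. The *slots* are the intervals of radius one around $a_l=10\cdot2^l$, for $1\le l\le N$. The differences $a_l-a_{l'}$ with $l\ne l'$ are distinct multiples of ten modulo $P$. Put
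$$\Phi(\psi)=\sum_l\varphi(\psi-a_l),\qquad X(\psi)=\sum_l\chi(\psi-a_l).$$

Positions lie on a grid of mesh $1/k$. An idle source at $\psi$ advances by $1/k$ at rate $1/(1+\varepsilon^2e(\psi))$, and starts bursts at the rates $r(\psi)$:

| | $r(\psi)$ | $e(\psi)$ |
|---|---|---|
| Leader | $\varepsilon(b+v\Phi(\psi))$ | $-(v^\top Cv)\Phi(\psi)^2$ |
| Follower | $\varepsilon(b+u\Phi(\psi))$ | $-(u^\top Cu)\Phi(\psi)^2-X(\psi)$ |

An idle follower also submits single *small jobs*, of mean size $s_0$, at rate $\alpha\chi(\psi)/s_0$. We call $[-1,1]$ its *window*.

Leaders and followers are born at uniform positions, at rates $M_1/(kT_1P^2)$ and $M_2/(kT_1P^2)$. Each dies at rate $1/(kT_1P^2)$ while idle. This defines a session traffic with finitely many phases.

### A.2 Averaging

We use the averaging theorem of Kurtz [12, Theorem 2.1 and Example 2.3] in the following form. Consider Markov processes with a slow and a fast component. Suppose that:

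- the generator is $k$ times a generator for the fast component with the slow one frozen, plus a term of order one that converges on smooth functions of the slow component;
- the slow paths satisfy compact containment and the laws of the fast component are tight;
- each frozen chain has a unique stationary law.

Then, along a subsequence, the slow component converges to a solution of the martingale problem averaged over that law. The limiting occupation measure of the fast component is given by the same law.

Apply this to the stationary system with time accelerated by $k$. The slow component is the list of sources and their positions. Containment, tightness and convergence of the mean job rates follow from the $M/G/\infty$ bound. Uniqueness follows from the elementary stream.

The limit is stationary. Between births and deaths it satisfies
$$\frac{dt}{d\psi_i}=\big(1+\varepsilon^2e_i(\psi_i)\big)\tau_i,$$
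where $\tau_i$ is computed at the current rates, small jobs included. Whatever the population, the bound on sojourn times gives
$$1\le\tau_i\le1+O(\varepsilon)+\Theta\alpha\chi(\psi_i)\mathbf 1_{\{i\text{ follower}\}}.\tag{10}$$
Here and below, $O(\cdot)$ is uniform in $\varepsilon$ and $s_0$.

For small $\varepsilon$, all speeds lie in $[1/3,2]$. Each source dies at a rate between $1/(2T_1P^2)$ and $1/(T_1P^2)$. A follower offers exactly $\alpha$ units of work in small jobs each time it crosses its window.

### A.3 Motion during a lap

Consider a period with no birth or death and at most $\bar m$ sources. Let $\tau_*=1+O(\varepsilon)$ be the value of $\tau_i$ when all rate vectors equal $\varepsilon b$. A *lap* is a time interval of length $\tau_*P$. Lift the positions to $\mathbb R$ and define the *lag* $y_i=t-\tau_*\psi_i$.

Write $\xi_i=v$ for a leader and $\xi_i=u$ for a follower. The function $e_i$ cancels the term in $\Phi(\psi_i)^2$ of (8). We obtain
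$$\frac{dy_i}{d\psi_i}=\varepsilon c_i\Phi(\psi_i)+\varepsilon^2\sum_{j\ne i}\big(c_j'+\xi_i^\top D\xi_j\,\Phi(\psi_i)\big)\Phi(\psi_j)-\varepsilon^2X(\psi_i)\mathbf 1_{\{i\text{ follower}\}}+\mathrm{err}_i,$$
where $c_i$ and $c'_j$ are bounded and constant in time.

When no follower is in its window, the error is $O(\varepsilon^3)$, and it vanishes unless some source is in a slot. When some follower is in its window, (10) shows that the error is $O(\varepsilon)$ plus a term between $0$ and $\Theta\alpha\chi(\psi_i)\mathbf 1_{\{i\text{ follower}\}}$.

During a lap, slots occupy a total time $O(N)$ and windows a time $O(1)$. We integrate over all or part of a lap.

1. The term $\varepsilon c_i\Phi$ integrates to zero over each complete slot, so it contributes $O(\varepsilon)$.
2. The other terms contribute $O(1)$. So relative positions move by $O(1)$. In a full lap, each source crosses $N+O(1)$ slots and meets its window at most twice.
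3. Outside the times when some follower is in its window, $d\psi_i/d\psi_j=1+O(\varepsilon)$. Since $\int\varphi=0$, the terms in $c'_j$ contribute $O(N\varepsilon^3)+O(\varepsilon^2)=O(\varepsilon)$.
4. In $\Phi(\psi_i)\Phi(\psi_j)$, only $O(1)$ pairs of slots with $l\ne l'$ overlap, because the differences $a_l-a_{l'}$ are separated. All but $O(1)$ of the pairs with $l=l'$ contribute $F(\psi_j-\psi_i)+O(\varepsilon)$ each. The difference is taken on the circle, at the start of the slot.

Suppose that the leaders are pairwise at least ten apart. As $v^\top Du=0$,
$$\text{the lag of a leader changes by }O(\varepsilon).\tag{11}$$
As $u^\top Dv=1$, the lag of a follower $i$ changes by
$$\varepsilon^2\sum_{\text{slots }l\text{ crossed}}\Big(\sum_{j\text{ leader}}F(\psi_j-\psi_i)-1+\delta_l\Big)+\delta'+O(\varepsilon).\tag{12}$$
Here $|\delta_l|\le1/8$ accounts for the other followers, and $0\le\delta'\le\kappa/4$ accounts for the small jobs.

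### A.4 Capture

Let $d$ be the position of a leader minus that of a follower, modulo $P$. For small $\varepsilon$, (11) and (12) give three facts about any lap:

- $d$ stays within $6\kappa$ of its initial value.
- If the follower stays at least two away from all leaders, $d$ decreases by at least $\kappa/2$.
- If $|d|\le12\kappa$ throughout, $d$ increases.

Observe $d$ at the starts of successive laps. It increases from $[0,6\kappa]$ and decreases from $[5/2,3]$. So it never leaves $[0,3]$ once it is there.

Call a lap *free* for a follower if the follower starts it farther than three from every leader. During free laps, the difference $d\in(3,P-3)$ to each leader decreases by at least $\kappa/2$, until one of these differences enters $[0,3]$. If a leader is present, a follower therefore has at most $2P/\kappa$ free laps. In every other lap it stays within four of a leader.

### A.5 Choice of the parameters

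Let $\mathcal G$ be the event that throughout $[0,T_0P^2]$:

- there is no birth or death;
- there are at least one leader, at least $M_2/2$ followers, and at most $\bar m$ sources;
- the leaders are pairwise at least ten apart.

On the time scale $P^2$, the numbers of leaders and followers are bounded above and below by $M/M/\infty$ queues that do not depend on $\varepsilon$. Their means are $M_1$ and $2M_1$ for leaders, and $M_2$ and $2M_2$ for followers. So the first two conditions hold with probability as close to one as desired when $M_1$, $M_2$, $T_1/T_0$ and $\bar m$ are large.

For the third condition, take $T_2$ and then $\bar m$ large. With probability close to one, some instant of $[-T_2P^2,0]$ has no leader, and at most $\bar m$ sources are ever present in $[-T_2P^2,T_0P^2]$. Except with probability $O(\sqrt\varepsilon)$, each leader born after that instant starts at least $\sqrt\varepsilon P$ away from the others. By (11), their distances change by $O(\varepsilon P)$ in total. Hence $\mathbb P(\mathcal G^c)$ can be made arbitrarily small.

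We now compare offered and served work in small jobs over $[0,T_0P^2]$. On $\mathcal G$, the offered work is at least $\alpha M_2T_0P/4$. The served work has three parts.

- On $\mathcal G$ and outside its free laps, a follower is in its window only when some leader is in $[-5,5]$. This takes time at most $22T_0P$ per leader, during which the total service rate is at most $|\mu|$.
- On $\mathcal G$, free laps account for at most $4\alpha P/\kappa$ per follower.
- Off $\mathcal G$, each follower ever present offers at most $2\alpha T_0P$. Their number is dominated by a Poisson variable of mean $3M_2$.

Take expectations, using the Cauchy–Schwarz inequality for the last part. When $\mathbb P(\mathcal G)\ge1/2$, the accepted fraction of small jobs is at most an absolute constant times
$$\frac{|\mu|M_1}{\alpha M_2}+\frac1{\kappa T_0}+\mathbb P(\mathcal G^c)^{1/2}.$$
Choosing the parameters up to $\varepsilon$ in the stated order makes this fraction less than $\eta/2$, uniformly in $s_0$.

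The sources carry load $O(\varepsilon)+O(1/P)$, which is less than $\eta/2$ for small $\varepsilon$. The rate of small jobs tends to infinity as $s_0\to0$, while all other job rates stay bounded. For small $s_0$, the overall accepted fraction is therefore less than $\eta$. These strict inequalities hold in the limit process, so they hold for some finite $k$. ∎

## B Miscellaneous results

**Lemma 6.** *Fix $\beta>0$ and finitely many burst types. There is $c>0$, independent of $m$, such that $p_i$ is analytic at every $(\nu,r)\ge0$ whose entries sum to less than $c$. To first order in its own rate, a Poisson stream of bursts has the same effect on the other sources as a source of that type.*

*Proof.* The system regenerates on entering a fixed base state with no burst in progress. When the total rate is small, the bursts are dominated by a fixed $M/G/\infty$ queue whose busy periods have an exponential moment. Whenever that queue is empty, a regeneration occurs within unit time with probability bounded below. So the cycle length $Y$ has an exponential moment, uniformly in $m$.

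Fix positive reference rates $r^\circ_a$ with sum less than $c$, where $a$ runs over all entries of $(\nu,r)$. The likelihood ratio of a cycle under rates $r_a$ is
$$\prod_a(r_a/r_a^\circ)^{n_a}e^{-(r_a-r_a^\circ)t_a}.$$
Here $n_a$ counts the starts, and $t_a\le Y$ is the time during which a start was possible. For complex $|r_a|\le r_a^\circ$, the modulus of this ratio is at most $e^{2cY}$.

For small $c$, the mean cycle length and the mean time that source $i$ spends in bursts are thus holomorphic in this polydisc. Their ratio is $p_i$, and the denominator is positive at nonnegative rates. This proves analyticity.

Finally, a stream and a source give the same weight to cycles with $n_a=0$. On cycles with $n_a=1$ they differ only through $t_a$, hence by $O(r_a^2)$. The remaining cycles contribute $O(r_a^2)$. ∎
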